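\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\QEDA}{\hfill\ensuremath{\blacksquare}}

\begin{document}

\title{Sharp Capacity Thresholds for Deterministic Online Multicast Scheduling and Cache Replacement in Two-Tier Cellular Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multicast scheduling in cache-enabled heterogeneous networks (HetNets) is usually studied under known request statistics. We study it, jointly with cache replacement, under arbitrary requests. All transmissions have equal duration, and the cost is the sum of waiting time, power and fetching costs. An online policy is compared with a schedule that knows the future, and is given $s$ times its capacity and $\kappa$ times its cache space. For waiting time in a single cell, every $s>1$ is known to allow a constant competitive ratio. We show that this fails once a macro base station shares the channel with two small cells, and we find the threshold that replaces it. Over all two-tier networks with disjoint small cells, a deterministic policy with bounded ratio exists if $s>\max\{2,\kappa/(\kappa-1)\}$, and none exists if $s$ is below this value. With fixed caches the threshold is $2$. Randomized policies need $s\ge e/(e-1)$, even if they know the traffic law. Our policy also applies to general coverage and interference. If at most $d$ stations can serve a request, then $s=\kappa=(1+\epsilon)d$ gives a ratio depending only on $d$, $\epsilon$ and the chromatic number of the interference constraint. Assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no polynomial-time policy lowers the capacity factor $d$ for any $d\ge2$.
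\end{abstract}

\section{Introduction}
Caching and multicasting both exploit repeated demand for the same content. A cache at a small base station (SBS) saves backhaul traffic, and a multicast saves airtime. In a heterogeneous network (HetNet) the two interact, since a request can be served by a nearby SBS or can join a network-wide multicast from the macro base station (MBS). A controller must decide what to store, which stations to activate, and how long to let requests accumulate.

Most designs start from a statistical model of demand. Content placement for given popularities is studied in \cite{femto}, and multicast-aware placement in \cite{poul,cuijiang}. In \cite{single}, Zhou, Cui and Tao balance delay, power and fetching costs in one cell through a Markov decision process (MDP). In \cite{source}, which is our starting point, they treat one MBS and $N$ SBSs, where the two tiers cannot transmit together, and prove that the optimal policy has a threshold form. They leave three questions open: joint design of delivery and cache replacement, traffic beyond the independent reference model, and general topology and interference.

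Arbitrary traffic has been studied in the theory of online algorithms. For one broadcast server, no deterministic online policy has bounded competitive ratio for total waiting time \cite{kpv}. It is therefore standard to give the policy extra capacity \cite{kp}. Im and Moseley \cite{im} and Bansal, Krishnaswamy and Nagarajan \cite{bkn} show that any factor $1+\epsilon$ suffices, and \cite{moseley} includes energy for one speed-scalable server. For general packing constraints, \cite{ikm} obtains a guarantee in which the speed and the ratio grow with the number of jobs. Overlapping servers are treated in \cite{scd} and caching with delay in \cite{gkp}, but these models allow unlimited service at each instant. These results do not tell us how much extra capacity a HetNet needs, or whether the single-cell answer survives.

In this paper, we answer this question for deterministic policies, in a model that includes all three extensions proposed in \cite{source}. The policy has $s$ times the capacity and $\kappa$ times the cache space of a benchmark that knows the future. There are two main difficulties.

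$\bullet$ \textbf{Policy design:} A constant loss in cost is acceptable, but a constant loss in airtime would miss the threshold. Congestion can also change arbitrarily while a request waits. Association, replacement and scheduling must be accounted for together, with the exact coefficient on airtime.

$\bullet$ \textbf{Converse:} A policy with spare capacity can repair occasional mistakes, and it can postpone decisions by any constant factor. It also sees every request before the benchmark can serve it. A lower bound must force a steady waste of airtime in spite of this.

We obtain the following results.
\begin{enumerate}
\item One deterministic policy, which uses no statistics, has bounded ratio under any coverage and interference pattern once $s,\kappa>d$. Here $d$ bounds the number of stations able to serve a request. The ratio depends on the network only through $d$ and a chromatic number (Theorem~\ref{thm:main}).
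\item For the class of two-tier networks of \cite{source}, the deterministic capacity threshold is exactly $2$ with fixed caches, and exactly $\max\{2,\kappa/(\kappa-1)\}$ with replacement (Corollary~\ref{cor:sharp}). Randomized policies need at least $e/(e-1)$.
\item For every $d\ge2$, the capacity factor $d$ is optimal among polynomial-time policies, assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$ (Theorem~\ref{thm:hard}).
\end{enumerate}
One special case follows from earlier work. With two tiers, fixed caches and no power cost, one can halve the time between the tiers and run \cite{im} or \cite{bkn} at each station, so that $s>2$ suffices. Our converse shows that no deterministic coordination of the tiers improves on this factor uniformly in $N$.

Section~II describes the network and Section~III states the problem. Section~IV presents the policy, Section~V gives the converse results, and Section~VI concludes. Table~\ref{tab} collects the main symbols.

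\begin{table}[!t]
\caption{Main symbols}\label{tab}
\centering
\begin{tabular}{|c|l|}
\hline
$\mathcal N_j$ & stations eligible to serve request $j$\\\hline
$c_{n,m}$, $f_{n,m}$ & costs of sending and fetching content $m$ at $n$\\\hline
$d$ & bound on $|\mathcal N_j|$\\\hline
$d_f$ & bound on eligible stations that pay to fetch\\\hline
$\mathcal S$, $\chi$ & feasible active sets, chromatic number\\\hline
$s$, $\kappa$ & capacity factor, cache factor\\\hline
$G_T(\mu)$, $G_T^*$ & costs of policy $\mu$ and of the benchmark\\\hline
$L_n$, $\rho_n(j)$ & list of station $n$, rank of $j$ in it\\\hline
$z_{n,m}$, $y_{n,m}$ & airtime account, outstanding fetch fee\\\hline
\end{tabular}
\end{table}

\section{Network Model}
The network has a finite set $\mathcal N$ of base stations (BSs) and a library of $M$ contents with arbitrary positive sizes. Time is divided into slots $t=1,2,\ldots$

\subsection{Request Traffic}
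Finitely many requests are released at the start of each slot. Request $j$ asks for content $m_j$, and comes from a user covered by some set of BSs. It remains pending until it is served. Nothing else is assumed about the requests. Unlike \cite{source}, we do not truncate the request queues.

\subsection{Cache Model}
BS $n$ has an initially empty cache of nominal size $k_n\ge0$. In any slot it may evict contents for free, and may fetch content $m$ at cost $f_{n,m}\in[0,\infty]$. Fetching takes no time. To transmit $m$, the BS must have it in the cache or fetch it for that one transmission, in which case it need not store it.

The value $f_{n,m}=0$ models a permanently stored content, and $f_{n,m}=\infty$ an unavailable one. If only these two values occur, we say that the caches are \emph{fixed}.

Let $\mathcal N_j$ be the set of BSs $n$ that cover the user of request $j$ and have $f_{n,m_j}<\infty$. We assume $1\le|\mathcal N_j|\le d$, and that at most $d_f\le d$ members of $\mathcal N_j$ have $f_{n,m_j}>0$. Fixed caches have $d_f=0$.

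\subsection{Service Model}
Interference is described by a family $\mathcal S$ of subsets of $\mathcal N$, which contains all singletons and is closed under taking subsets. In one \emph{round}, a set $S\in\mathcal S$ is active and each of its BSs multicasts at most one content. A transmission of $m$ by BS $n$ costs $c_{n,m}\in[0,\infty)$. It serves every pending request $j$ with $m_j=m$ and $n\in\mathcal N_j$. As in \cite{source}, content size may affect the power of a transmission but not its duration.

Let $\chi$ be the least number of sets in $\mathcal S$ that cover $\mathcal N$. For a conflict graph, this is the chromatic number.

A \emph{two-tier network} has an MBS, numbered $0$, and SBSs $1,\ldots,N$. The MBS covers all users and has $f_{0,m}=0$ for all $m$. Each user is covered by at most one SBS. The active sets are $\{0\}$ and the subsets of $\{1,\ldots,N\}$. Hence we can take $d=\chi=2$ and $d_f\le1$. With fixed caches and $c_{n,m}$ equal to the weighted transmit power, this is the network of \cite{source}.

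\subsection{Motivating Example}
Suppose one content is requested in all $N$ small cells and by a user outside them. The MBS must send it eventually, and sending it now would serve everyone. However, the outside user may ask again shortly, and then the MBS must repeat the transmission. The alternative is to serve only the most urgent small cell. If the other SBSs have work of their own, this uses only a $1/N$ share of a round.

The controller thus faces a rent-or-buy choice, with rent $1/N$ and purchase price $1$. Both are paid in airtime, so repeated wrong choices overload the network. A single cell offers no such choice.

\section{Problem Formulation}
The cost of a slot is the number of requests pending at its start, including new ones, plus the transmission and fetching costs incurred in it. Let $G_T(\mu)$ be the cost of policy $\mu$ over slots $1,\ldots,T$.

\begin{definition}[Online Policy]
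Let $s,\kappa\ge1$. An online $(s,\kappa)$-policy has cache sizes $\kappa k_n$, and has $s_t=\lfloor st\rfloor-\lfloor s(t-1)\rfloor$ rounds in slot $t$. Its decisions in slot $t$ depend only on the requests released up to $t$ and, if it is randomized, on its random bits.
\end{definition}

The benchmark $G_T^*$ is the least cost over slots $1,\ldots,T$ of a schedule that has one round per slot, has cache sizes $k_n$, and knows the whole request sequence.

\begin{definition}[Competitive Ratio]
Policy $\mu$ is $C$-competitive if $\mathbb E[G_T(\mu)]\le CG_T^*$ for every fixed request sequence and every $T$.
\end{definition}

This is a sample-path guarantee. Under any traffic law, it bounds the long-run average cost of $\mu$ by $C$ times that of every policy with nominal resources, including an optimal MDP policy.

\begin{problem}[Capacity Threshold]
For which $(s,\kappa)$ is there a constant $C$ such that every network in a given class has a $C$-competitive online $(s,\kappa)$-policy?
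\end{problem}

When such a constant exists, we say that the class admits a \emph{bounded ratio}.

\section{A Policy for General Networks}
\subsection{Description}
Each BS $n$ keeps a list $L_n$ of pending requests in order of arrival, with ties ordered arbitrarily. The \emph{rank} $\rho_n(j)$ is the position of $j$ in $L_n$, the oldest request having rank $1$. Requests are inserted only at the end, so a rank never increases.

A request is initially \emph{free}, and appears in the lists of all its eligible BSs. It pays virtual money to all of them until one has been paid enough. It is then \emph{bound} to that BS. The amount that BS $n$ asks consists of the rank, the transmission cost and any outstanding fetch fee. Algorithm~\ref{alg} gives the details. Its only parameter is the budget $\delta\ge1$ of a request per slot.

\begin{algorithm}[!t]
\caption{Rank-Pricing Policy}\label{alg}
Initially, $z_{n,m}=0$ and $y_{n,m}=f_{n,m}$. In slot $t$:
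\begin{enumerate}
\item \textbf{Arrivals.} Append each new request $j$ to $L_n$ for all $n\in\mathcal N_j$, and mark it free.
\item \textbf{Payments.} Process each free request $j$ once, in any order. With $m=m_j$, let
\begin{align*}
\Delta_n&=(\rho_n(j)+c_{n,m}-z_{n,m})^++y_{n,m},\\
x&=\min\{\delta,\ \textstyle\min_{n\in\mathcal N_j}\Delta_n\}.
\end{align*}
Give a copy of the payment $x$ to every $n\in\mathcal N_j$. The copy first raises $z_{n,m}$ toward $\rho_n(j)+c_{n,m}$, if it is below that value. The remainder lowers $y_{n,m}$. If $y_{n,m}$ falls from a positive value to $0$, call \textsc{Load}$(n,m)$. If $x=\Delta_n$ for some $n$, bind $j$ to one such $n$ and delete it from the other lists.
\item \textbf{Transmissions.} Repeat $s_t$ times. Choose $S\in\mathcal S$ maximizing $\sum_{n\in S}|L_n|$. Each $n\in S$ that has a bound request sends the content $m$ of its newest bound request, and sets $z_{n,m}=0$. If $m$ is not in its cache, it fetches $m$ for this transmission only and sets $y_{n,m}=f_{n,m}$. Delete all served requests from all lists.
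\end{enumerate}
\textsc{Load}$(n,m)$: Add $m$ to the cache with credit $f_{n,m}$. While the total size exceeds $\kappa k_n$, drain the credit of every cached content at a rate equal to its size, and evict contents whose credit reaches $0$. (The evictions are computed first, and $m$ is fetched only if it survives.)
\end{algorithm}

Apart from the choice of $S$, a slot takes time polynomial in the network size and the number of pending requests. In a two-tier network that choice is one comparison: the MBS is active if $|L_0|\ge\sum_{n\ge1}|L_n|$, and the SBSs are active otherwise.

Several ingredients are known. Paying all eligible servers at once is the counter method of \cite{scd}. Favoring recent arrivals comes from \cite{laps,bkn}, and queue lengths serve as dual prices in \cite{agk}. The active set is chosen by the MaxWeight rule \cite{te}, and \textsc{Load} is the Landlord rule \cite{young}. What joins them here is the use of the rank as the price of airtime. After the benchmark has served a request, its price can never exceed the list length at that time. When the policy selects the request, its price equals the current list length, apart from free requests.

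\subsection{Performance}
Fix a request sequence and a horizon $T$. Let $P_n(t)$ be the length of $L_n$ at the end of slot $t$, and define
\[
h(t)=\max_{S\in\mathcal S}\sum_{n\in S}P_n(t),\qquad H=\sum_{t=1}^Th(t).
\]
Over slots $1,\ldots,T$, let $A$ be the number of released requests. Let $X$ be the sum of the payments $x$, each counted once, and let $F$ be the sum of $f_{n,m}$ over all calls of \textsc{Load}. The first lemma shows that the payments cover what the policy does.

\begin{lemma}[Use of the Payments]\label{lem:use}
The policy $\mu$ of Algorithm~\ref{alg} satisfies $F\le d_fX$ and
\begin{align}
G_T(\mu)&\le A+\chi H+2dX,\label{eq:cost}\\
sH&\le dX-F+\lceil s\rceil dX/\delta+dA.\label{eq:use}
\end{align}
\end{lemma}
\begin{IEEEproof}See Appendix A.\end{IEEEproof}

The second lemma bounds the payments. The coefficients of $H$ and $F$ in it determine the threshold.

\begin{lemma}[Size of the Payments]\label{lem:size}
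Algorithm~\ref{alg} satisfies
\begin{equation}
X\le\delta G_T^*+H+F/\kappa.\label{eq:size}
\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendix B.\end{IEEEproof}

Together, the two lemmas give the guarantee.

\begin{theorem}[Competitiveness in General Networks]\label{thm:main}
Let $\kappa\ge1$, $\kappa>d_f$ and $0<\epsilon\le1$. Define
\[
\gamma=1-\frac{d_f}{\kappa},\qquad
\theta=\max\Big\{d,\ \frac{\kappa(d-d_f)}{\kappa-d_f}\Big\}.
\]
With $s=(1+\epsilon)\theta$ and $\delta=6d/(\gamma\epsilon)$, Algorithm~\ref{alg} satisfies
\[
G_T(\mu)\le\frac{85\,\chi d^2}{\gamma^2\epsilon^2}\,G_T^*
\]
for every request sequence and every $T$.
\end{theorem}
\begin{IEEEproof}See Appendix C.\end{IEEEproof}

We have $\theta=d$ if the caches are fixed or if $\kappa>d$. For two-tier networks with replacement, $\theta=\max\{2,\kappa/(\kappa-1)\}$. The ratio does not involve the numbers of BSs, users or contents, nor the sizes, powers or fetching costs.

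\section{Converse Results}
\subsection{Two-Tier Networks}
We first show that extra capacity is needed even when waiting is the only cost. The bounds hold as $T\to\infty$ with a fixed library, so they are not start-up effects.

\begin{theorem}[Capacity Needed for Scheduling]\label{thm:sched}
Consider a two-tier network with $N\ge2$ SBSs, users in every small cell and outside them, $M$ contents, and $c_{n,m}=f_{n,m}=0$ throughout.
\begin{enumerate}
\item If $s<2-1/N$, then every deterministic online policy $\mu$ has a request sequence on which
\[
\liminf_{T\to\infty}G_T(\mu)/G_T^*=\Omega(M^{1/(N+1)}).
\]
\item If $s<1/(1-(1-1/N)^N)$, then there is a random request process under which every online policy $\mu$, even a randomized one designed for that process, has
\[
\liminf_{T\to\infty}\mathbb E[G_T(\mu)]/\mathbb E[G_T^*]=\Omega(M^{1/(N+1)}).
\]
\end{enumerate}
The implied constants depend only on $N$ and $s$.
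\end{theorem}
\begin{IEEEproof}See Appendix D.\end{IEEEproof}

The two bounds on $s$ are the classical rent-or-buy ratios \cite{kmmo}, which appear here as limits on capacity. Repeating requests to make a purchase useless is a device from the lower bounds of \cite{scd,touitou}. Our construction must in addition keep the benchmark fully loaded with little delay, although it shows the policy many requests that turn out not to be urgent. It does so by carrying those requests into later instances of the same choice.

Replacement imposes a second limit. Its proof adapts the missing-page adversary of Sleator and Tarjan \cite{st}.

\begin{theorem}[Capacity Needed for Replacement]\label{thm:cache}
Let $\kappa\ge1$ and $s<\kappa/(\kappa-1)$, where the bound is $\infty$ for $\kappa=1$. For every $C$ there is a two-tier network with unit-size contents in which every deterministic online $(s,\kappa)$-policy $\mu$ has a request sequence with $\liminf_TG_T(\mu)/G_T^*>C$.
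\end{theorem}
\begin{IEEEproof}See Appendix E.\end{IEEEproof}

Combining Theorems~\ref{thm:main}--\ref{thm:cache}, with $N\to\infty$ in Theorem~\ref{thm:sched}, gives the thresholds.

\begin{corollary}[Sharp Thresholds]\label{cor:sharp}
Let $s^*=2$ for the class of two-tier networks with fixed caches. Let
\[
s^*=\max\Big\{2,\ \frac{\kappa}{\kappa-1}\Big\}
\]
for the class of all two-tier networks. In each case, deterministic online $(s,\kappa)$-policies admit a bounded ratio if $s>s^*$, and do not if $s<s^*$. Randomized policies do not if $s<e/(e-1)$.
\end{corollary}

For deterministic policies, cache space therefore substitutes for capacity up to $\kappa=2$. Beyond that point, more space does not lower the threshold.

\subsection{General Networks}
In a network without interference, $\mathcal S$ contains all subsets of $\mathcal N$ and Algorithm~\ref{alg} runs in polynomial time. Its capacity factor is then the best possible in the following sense.

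\begin{theorem}[Optimality of the Factor $d$]\label{thm:hard}
Assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Let $d\ge2$ and $s<d$. No randomized polynomial-time policy with capacity factor $s$ has bounded ratio on the class of networks with fixed caches, no interference and $|\mathcal N_j|\le d$. This holds even if the policy knows the future.
\end{theorem}
\begin{IEEEproof}See Appendix F.\end{IEEEproof}

The ratio in Theorem~\ref{thm:main} must also depend on the interference, even for $d=1$. To see this, take the network of Theorem~\ref{thm:sched} with $N=2$. Create one BS for each pair consisting of a region (a small cell or the outside area) and a content, and let it serve only that pair. Call a set of these BSs feasible if one round of the original network serves all their pairs. The new network has $d=1$, $\chi\le M$ and the same benchmark cost. Any policy for it can be simulated in the original network at no greater cost. Hence, for $s<3/2$, its deterministic ratio is $\Omega(M^{1/3})$, which is unbounded and is $\Omega(\chi^{1/3})$.

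\section{Conclusion}
We have determined how much capacity a deterministic controller of a two-tier HetNet needs in order to stay within a constant factor of a schedule that knows the future. The threshold is $2$ with fixed caches and $\max\{2,\kappa/(\kappa-1)\}$ with replacement. One rank-pricing policy works at every capacity above it, and extends to general coverage and interference.

Some questions remain. With fixed caches, the randomized threshold lies between $e/(e-1)$ and $2$, and the deterministic threshold for a given $N$ lies between $2-1/N$ and $2$. We have not settled the boundary case $s=s^*$. Finally, our converse results use dependent traffic and a benchmark that knows the future. They do not limit how well the MDP of \cite{source} can be approximated.

\appendices
\section*{Appendix A: Proof of Lemma~\ref{lem:use}}
Since $x\le\Delta_n$, each copy of a payment is spent in full on raising $z_{n,m}$ and lowering $y_{n,m}$. Let $X_z$ and $X_y$ be the total amounts spent in these two ways. A payment has at most $d$ copies, of which at most $d_f$ can lower a fee. Each call of \textsc{Load}$(n,m)$ follows its own decrease of $y_{n,m}$ from $f_{n,m}$ to $0$. Hence
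\begin{equation}
X_z+X_y\le dX,\qquad F\le X_y\le d_fX.\label{eq:split}
\end{equation}

While a pending request $j$ for content $m$ is bound to $n$,
\begin{equation}
z_{n,m}\ge\rho_n(j)+c_{n,m}\quad\text{and}\quad y_{n,m}=0.\label{eq:inv}
\end{equation}
Indeed, this holds when $j$ is bound, and its rank never increases. Moreover, $z_{n,m}$ falls or $y_{n,m}$ rises only when $n$ sends $m$, which serves $j$.

\emph{Proof of \eqref{eq:cost}.} By \eqref{eq:inv}, each transmission empties an account that holds at least its cost. The transmission costs are thus at most $X_z$. The loads cost at most $F$. A fetch of positive cost in Step~3 requires $y_{n,m}=0$ and resets it to $f_{n,m}$, so it is preceded by its own call of \textsc{Load}$(n,m)$. These fetches also cost at most $F$. By \eqref{eq:split}, the three amounts total at most $2dX$.

Every pending request is in some list. So at most $\sum_nP_n(t)\le\chi h(t)$ requests are carried from slot $t$ to slot $t+1$. The waiting cost is therefore at most $A+\chi H$.

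\emph{Proof of \eqref{eq:use}.} Let $U(t)$ be the number of requests that are free after Step~2 of slot $t$. Each of them paid $\delta$ in that slot, so $\sum_tU(t)\le X/\delta$.

Consider a round of slot $t$ with active set $S$. For $n\in S$, let $\rho_n$ be the rank of the newest bound request in $L_n$, or $0$ if there is none. All later entries of $L_n$ are free, and a free request is in at most $d$ lists. Lists only shrink during Step~3, so the choice of $S$ gives
\[
h(t)\le\sum_{n\in S}|L_n|\le\sum_{n\in S}\rho_n+dU(t).
\]
By \eqref{eq:inv}, the round removes at least $\sum_{n\in S}\rho_n$ from the airtime accounts. Summing over all rounds and using \eqref{eq:split}, we get
\begin{equation}
\sum_{t=1}^Ts_th(t)\le dX-F+\lceil s\rceil dX/\delta.\label{eq:rounds}
\end{equation}

It remains to replace $s_t$ by $s$. Let $g_t=st-\lfloor st\rfloor\in[0,1)$, so that $s-s_t=g_t-g_{t-1}$. With the convention $h(0)=h(T+1)=0$, summation by parts yields
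\[
\sum_{t=1}^T(s-s_t)h(t)=\sum_{t=1}^Tg_t\big(h(t)-h(t+1)\big).
\]
This is at most the total decrease of $h$, which equals its total increase. Each new request raises $h$ by at most $d$, so the sum is at most $dA$. Adding this to \eqref{eq:rounds} proves \eqref{eq:use}.\QEDA

\section*{Appendix B: Proof of Lemma~\ref{lem:size}}
Fix a benchmark schedule with waiting, transmission and fetching costs $D^*$, $C^*$ and $F^*$, whose sum is $G_T^*$.

Call a payment \emph{late} if the benchmark served the paying request in an earlier slot. A request pays at most $\delta$ per slot, so the payments that are not late total at most $\delta D^*$.

Attribute each request served by the benchmark to one transmission that serves it. We write $(n,m,t)$ for a transmission of $m$ by BS $n$ in slot $t$. We measure each late payment by its copy at the BS $n$ of the attributed transmission. This copy has an \emph{airtime part}, which raises $z_{n,m}$, and a \emph{fee part}, which lowers $y_{n,m}$.

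\emph{Airtime parts.} Fix a benchmark transmission $(n,m,t)$, and let $J$ be the set of requests attributed to it. If $j\in J$ pays after slot $t$, then it was free, and hence in $L_n$, at the end of slot $t$. From then on, $\rho_n(j)\le P_n(t)$. Thus a late payment from $J$ never raises $z_{n,m}$ above $P_n(t)+c_{n,m}$.

The first time after slot $t$ that the policy sends $m$ from $n$, it serves all remaining members of $J$. Until then $z_{n,m}$ does not decrease. So the airtime parts from $J$ total at most $P_n(t)+c_{n,m}$. The BSs used by the benchmark in slot $t$ form a set in $\mathcal S$. Summing over its transmissions, we find that all airtime parts total at most $H+C^*$.

\emph{Fee parts.} Fix $(n,m)$ with $0<f_{n,m}<\infty$. A \emph{period} starts whenever $y_{n,m}$ is set to $f_{n,m}$, and ends at the next call of \textsc{Load}$(n,m)$, if there is one. The first period starts in slot $0$. Call a period \emph{marked} if it receives a positive fee part. Each marked period receives at most $f_{n,m}$ in total.

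Suppose a marked period starts in slot $t_0$ and receives a fee part from request $j$ in slot $t_1$. Then $j$ was released after slot $t_0$. This is clear for $t_0=0$; otherwise the transmission that started the period would have served $j$. Hence the benchmark transmission $(n,m,t)$ to which $j$ is attributed has $t_0<t<t_1$. Choose one such transmission as the \emph{witness} of the period.

The benchmark must fetch $m$ at $n$ no later than the first witness. We charge the first marked period to that fetch. Now take two successive marked periods, with witnesses in slots $t<t'$. If the benchmark fetches $m$ at $n$ after the first witness and no later than the second, we charge the second period to that fetch. No fetch is charged twice, so these charges total at most $F^*$ over all $(n,m)$.

Otherwise, the benchmark stores $m$ at $n$ throughout all slots strictly between $t$ and $t'$. The earlier period ends with a load in a slot after $t$, which gives $m$ credit $f_{n,m}$. A new period can start only after $m$ is evicted, and the later marked period starts in a slot before $t'$. Thus this entire credit is drained in slots throughout which the benchmark stores $m$. We charge the later period to this drained credit. No credit is charged twice.

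Whenever credit is drained at BS $n$, the total rate exceeds $\kappa k_n$. The contents that the benchmark stores throughout the current slot contribute a rate of at most $k_n$. So at most a fraction $1/\kappa$ of all drained credit is charged. The total credit issued is $F$. Hence the fee parts total at most $F^*+F/\kappa$.

Altogether, $X\le\delta D^*+H+C^*+F^*+F/\kappa$. Since $\delta\ge1$, this gives \eqref{eq:size}.\QEDA

\section*{Appendix C: Proof of Theorem~\ref{thm:main}}
Write $G=G_T^*$ and $V=H+\delta G$. Every request costs the benchmark at least $1$, so $A\le G$. Lemma~\ref{lem:size} gives $X\le V+F/\kappa$. Together with $F\le d_fX$, this yields $X\le V/\gamma$.

We claim that $dX-F\le\theta V$. If $\kappa\ge d$, then
\[
dX-F\le dV+(d/\kappa-1)F\le dV.
\]
If $\kappa<d$, then
\begin{align*}
dX-F&=(d-\kappa)X+(\kappa X-F)\\
&\le\Big(\frac{d-\kappa}{\gamma}+\kappa\Big)V=\frac{\kappa(d-d_f)}{\kappa-d_f}\,V.
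\end{align*}

Next, $\lceil s\rceil\le3\theta$, so the choice of $\delta$ gives $\lceil s\rceil dX/\delta\le\epsilon\theta V/2$. Substituting both bounds into \eqref{eq:use}, we obtain
\[
(1+\epsilon)\theta H\le(1+\epsilon/2)\theta(H+\delta G)+dG.
\]
Since $\epsilon\le1$ and $d\le\theta\delta/2$, it follows that $\epsilon\theta H/2\le2\theta\delta G$. Therefore
\[
H\le\frac{4\delta G}{\epsilon},\qquad X\le\frac{V}{\gamma}\le\frac{5\delta G}{\gamma\epsilon}.
\]
Finally, \eqref{eq:cost} gives
\[
G_T(\mu)\le\Big(1+\frac{24\chi d}{\gamma\epsilon^2}+\frac{60d^2}{\gamma^2\epsilon^2}\Big)G
\le\frac{85\chi d^2}{\gamma^2\epsilon^2}\,G,
\]
as required.\QEDA

\section*{Appendix D: Proof of Theorem~\ref{thm:sched}}
\subsection*{1) Trials}
Let $R$ be a large integer, and put $D_i=R^i$ and $W_i=R^{N+1-i}$. Then
\begin{equation}
W_iD_i=R^{N+1},\qquad W_iD_{i-1}=R^N.\label{eq:scales}
\end{equation}
Time is divided into frames of $\Lambda$ slots, where $\Lambda$ will depend only on $N$.

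A \emph{trial} for content $m$, started in frame $t$, releases $N+1$ batches of requests for $m$ in the first slot of that frame. It uses an ordering of the small cells. For $i\le N$, batch $i$ consists of $W_i$ requests from the $i$th cell. Batch $N+1$ is one request from outside the small cells. \emph{Window} $i$ consists of frames $t,\ldots,t+D_i-1$.

Each trial has a \emph{length} $Z\in\{1,\ldots,N+1\}$, which is not announced. No further request for $m$ is released during window $Z$. If $Z\le N$, then $m$ is \emph{ready} from frame $t+D_Z$ until it receives another trial, with the same ordering. The successive trials obtained in this way form a \emph{chain}. A trial of length $N+1$ ends the chain, and its content may be reused once window $N+1$ has closed.

The benchmark handles each trial in the frame where it starts. If $Z\le N$, it sends $m$ from the first $Z$ SBSs of the ordering. If $Z=N+1$, it sends $m$ from the MBS. Thus batch $i$ of a trial is served at the first trial of length at least $i$ in the chain, counting from the trial itself.

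Now consider the online policy. Give load $1$ to an MBS transmission and load $1/N$ to an SBS transmission. A round has load at most $1$, so the load in $T$ slots is at most $sT$.

Call a trial \emph{timely} if the policy serves batch $i$ within window $i$ for every $i\le Z$. By \eqref{eq:scales}, an untimely trial costs at least $R^{N+1}$. Let $Y$ be the least $i\le N$ such that the policy sends $m$ from the MBS in window $i$, and let $Y=N+1$ if there is none. In a timely trial, the batches $i\le\min\{Z,Y-1\}$ are served by their SBSs. If $Y\le Z$, the MBS also sends $m$ within window $Z$. (For $Y=N+1$ this is forced by the last batch.) Hence the load spent on $m$ in window $Z$ is at least
\begin{equation}
\ell=\frac{\min\{Z,Y-1\}}{N}+\mathbf 1(Y\le Z).\label{eq:load}
\end{equation}
We call $\ell$ the \emph{demand} of the trial, whether or not it is timely. Note that $\ell\le2$. The demands of different timely trials are met by different transmissions.

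\subsection*{2) Deterministic policies}
Choose an integer $K\ge2$ with $\eta=2-1/N-1/K-s>0$. Take $\Lambda=1$ and the ordering $1,\ldots,N$. Start exactly one trial in every slot. If some content is ready, choose one whose last trial has the smallest length. Otherwise, start a new chain.

The $K$th trial of a chain gets length $N+1$. Every other trial gets length $Z=Y$. This is well defined, because whether $Y\le i$ is known when window $i$ closes.

We add \emph{fillers} to occupy the SBSs that the benchmark would leave idle. A filler is a single request from a small cell. Its content is reserved for it during $D_{N+1}$ slots, and is never used for trials. The filler is timely if the policy serves it within these slots. A timely filler needs load at least $1/N$, which we call its demand. An untimely one costs at least $R^{N+1}$.

In slot $1$, release $D_N$ fillers in each cell. If the trial of slot $t$ has $Z\le N$, then each SBS $n>Z$ of the benchmark serves its oldest remaining filler in slot $t$. A replacement is released in cell $n$ in slot $t+D_N$, by which time $Z$ is known. In this accounting, each cell holds between $1$ and $D_N$ fillers at the start of every slot. Reuse of contents can only cause a filler to be served sooner.

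Since the policy is deterministic, these rules define a fixed request sequence, and the benchmark may know all lengths in advance. A new chain starts only when no content is ready, so at most $D_{N+1}$ contents are in use for trials at any time. The fillers need at most $N(D_N+D_{N+1})$ contents. Thus a library of $O(R^{N+1})$ contents suffices.

\emph{Cost of the benchmark.} Batch $1$ is served immediately. Fix $i\ge2$, and call a ready content \emph{short} if its last trial has length less than $i$. Consider a maximal interval of slots, beginning at $a$, in each of which some short content is ready. Every trial started in this interval goes to a short content.

No short content was ready in slot $a-1$. So every chain continued in the interval had a trial that started in one of the slots $a-D_{i-1},\ldots,a-1$. There are at most $D_{i-1}$ such chains, and each has at most $K$ trials. The interval therefore has at most $KD_{i-1}$ slots.

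It follows that, after the start of a trial of length less than $i$, the next trial of its chain starts within $(K+1)D_{i-1}$ slots. This happens at most $K-1$ times in a chain. Hence batch $i$ is pending for at most $K^2D_{i-1}$ slots. Using \eqref{eq:scales} and adding the fillers, we obtain
\[
G_T^*\le\big((N+1)K^2+N\big)R^NT.
\]

\emph{Cost of the policy.} A trial with $Z=Y\le N$ and its $N-Z$ replacement fillers have total demand
\[
\frac{Z-1}{N}+1+\frac{N-Z}{N}=2-\frac1N.
\]
A trial with $Z=Y=N+1$ has demand $2$. The $K$th trial of a chain has demand at least $1$, and such trials make up at most a fraction $1/K$ of any initial segment of the trials.

The trials of the first $T-2D_{N+1}$ slots and their fillers therefore have total demand at least $(s+\eta)(T-2D_{N+1})$. All their windows close by slot $T$. The available load is $sT$, and each demand is at most $2$. So at least $\eta T/2-o(T)$ of these trials and fillers are untimely, and
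\[
G_T(\mu)\ge(\eta T/2-o(T))R^{N+1}.
\]
The ratio is $\Omega(R)$. Taking $R$ as large as the library allows proves the first claim.

\subsection*{3) Randomized policies}
Let $q=1-1/N$ and $g=N^N$. Define the integers $g_i=gq^{i-1}/N$ for $i\le N$, and $g_{N+1}=gq^N$. They sum to $g$.

We use no fillers. There are $N$ \emph{tracks}, one for each cyclic shift of the ordering $1,\ldots,N$, and each track has its own contents. Every track starts $g$ trials in every frame. Exactly $g_i$ of them have length $i$. The lengths are assigned by a uniformly random permutation, independently for each frame and track.

In any frame, at most $g_1+\cdots+g_N\le g$ contents of a track become ready. All of them receive a trial at once, and the remaining trials start new chains. Contents are assigned to trials by a fixed rule, before the lengths are drawn. This process does not depend on the policy, and it needs $O(R^{N+1})$ contents.

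\emph{Cost of the benchmark.} In one frame, the MBS makes $Ng_{N+1}$ transmissions. Each cell takes each position in exactly one track, so each SBS makes $\sum_{i\le N}ig_i$ transmissions. The benchmark thus fits into frames of
\[
\Lambda=Ng_{N+1}+\sum_{i=1}^Nig_i=g\sum_{i=1}^Nq^{i-1}=Ng(1-q^N)
\]
slots. Given all earlier frames, a trial has length $N+1$ with probability $q^N\ge1/4$. So batch $i$ waits through at most three trials in expectation, each lasting at most $D_{i-1}$ frames. It is then served within one frame. By \eqref{eq:scales}, $\mathbb E[G_T^*]=O(R^NT)$.

\emph{Cost of the policy.} Fix a trial and $i\le N$. Condition on the policy's random bits, on the lengths in all other frames and tracks, and on $\min\{Z',i\}$ for each length $Z'$ in the trial's own frame and track. A length $Z'$ has no effect on the requests until window $Z'$ closes. So the conditioning determines all requests up to the end of window $i$, and hence determines the event $\{Z\ge i,Y>i\}$. On this event, $Z=i$ has conditional probability $g_i/(g_i+\cdots+g_{N+1})=1/N$.

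Put $a_i=\Pr[Z\ge i,Y\ge i]$ and $b_i=\Pr[Z\ge i,Y>i]$. We have shown that $a_{i+1}=qb_i$. By \eqref{eq:load},
\begin{align*}
\mathbb E[\ell]&=\sum_{i=1}^N\Big(\frac{b_i}{N}+a_i-b_i\Big)+a_{N+1}\\
&=\sum_{i=1}^N(a_i-a_{i+1})+a_{N+1}=1.
\end{align*}
The expected demand per slot is therefore $Ng/\Lambda=1/(1-q^N)$, which exceeds $s$. As before, the expected number of untimely trials whose windows close by slot $T$ is $\Omega(T)$. Hence $\mathbb E[G_T(\mu)]=\Omega(R^{N+1}T)$ for large $T$, and the ratio is again $\Omega(R)$.\QEDA

\section*{Appendix E: Proof of Theorem~\ref{thm:cache}}
Give every SBS the same integer nominal cache size $k$, and put
\[
p=1-\frac{k}{\lfloor\kappa k\rfloor+1}.
\]
As $k\to\infty$, we have $p\to1-1/\kappa$. We can therefore fix $k$ and $\lambda>s$ with $\lambda p<1$.

Let $L$ be a large integer, $a=\lceil\lambda L\rceil$ and $N=aL$. Each cell has its own set of $\lfloor\kappa k\rfloor+1$ unit-size contents. Transmissions are free, and every fetch at an SBS costs $L^2$.

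Divide time into frames of $L$ slots. At the start of each frame, take the next $a$ cells in cyclic order. In each of them, release one request for one of its contents that is absent from the policy's cache at the end of the preceding slot. Each cell receives one request every $L^2$ slots.

Consider the $L^2$ slots that begin with the release of a request. In these slots, either the MBS sends the requested content, or the SBS fetches it, or the request remains pending throughout. Each of the last two cases costs at least $L^2$. Different cells use different contents, and the intervals of one cell are disjoint. So no transmission or fetch is counted for two requests. The MBS transmits at most $sT$ times in $T$ slots, which gives
\[
\liminf_{T\to\infty}G_T(\mu)/T\ge(\lambda-s)L^2.
\]

The request sequence is now fixed. Let each SBS of the benchmark store a uniformly random set of $k$ of its contents, independently and permanently. This has a one-time cost of $NkL^2$. The requests of a frame come from different cells, so the number of misses in the frame is binomial with parameters $a$ and $p$.

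If there are at most $L-1$ misses, the MBS serves them one by one, and one round of the SBSs serves all hits. Otherwise, one round of the SBSs serves all $a$ requests, fetching the missing contents for that transmission only. Since $\lambda p<1$, Hoeffding's inequality shows that the second case has probability $e^{-\Omega(L)}$.

The expected cost of a frame is thus at most $aL+aL^2e^{-\Omega(L)}=O(L^2)$. As $G_T^*$ is at most the expected cost of this random schedule, $\limsup_TG_T^*/T=O(L)$. The ratio is $\Omega(L)$, which exceeds $C$ for large $L$.\QEDA

\section*{Appendix F: Proof of Theorem~\ref{thm:hard}}
We use the following result of Khot and Regev \cite{kr}. Under the Unique Games Conjecture, for each $d\ge2$ it is NP-hard to approximate minimum vertex cover in $d$-uniform hypergraphs within any constant factor smaller than $d$.

Suppose a polynomial-time policy is $C$-competitive with $s<d$. Choose $\eta\in(0,1)$, the reciprocal of an integer, with $s(1+\eta)/(1-\eta)<d$. Take a $d$-uniform hypergraph with vertex set $\mathbb Z_v$ and edge set $E$. Let $k$ be its minimum cover size; the reduction tries every value $k\le v$ and keeps the smallest cover found.

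Create one BS for each vertex, with no interference and with $c_{n,m}=f_{n,m}=0$. Let $L$ be the least multiple of $1/\eta$ with $L\ge2C|E|/\eta^2$. At the start of each of $L$ frames of $k$ slots, introduce $v$ new contents, indexed by $i\in\mathbb Z_v$. For each edge $B\in E$, release a request for content $i$ whose eligible set is the translate $B+i$. Let $T=(1+\eta)Lk$.

Let $\{u_1,\ldots,u_k\}$ be a cover. In the $l$th slot of a frame, the benchmark sends content $i$ from BS $u_l+i$, for all $i$. These BSs are distinct, and all requests are served within their frame. Hence $G_T^*\le Lv|E|k$.

By Markov's inequality, with probability at least $1/2$ the policy has cost at most $2CLv|E|k$. A content with a request still unserved after slot $T$ costs at least $\eta Lk$. On this event, there are therefore at most $2Cv|E|/\eta\le\eta Lv$ such contents.

The policy makes at most $svT$ transmissions. So one of the at least $(1-\eta)Lv$ fully served contents was sent by at most $sk(1+\eta)/(1-\eta)$ BSs. Translating these BSs back gives a vertex cover. This is a randomized polynomial-time approximation with a constant factor below $d$, which contradicts the assumptions.\QEDA

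\end{document}
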